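# A characterization of the one-parametric class of merit functions for second-order cone and symmetric cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Fischer–Burmeister function, the natural residual function and the one-parametric class $\phi_\tau$ connecting them all have the form $q^{1/2}-\ell$, where $q$ is a cone-valued polynomial of degree at most two and $\ell$ is affine. We ask which other complementarity functions have this form, and whether they serve equally well. For a second-order cone of dimension $n\ge3$ we describe all of them by necessary and sufficient conditions. In particular, $\tau$ can be replaced by a vector or, for $n\ge4$, supplemented by an alternating trilinear form. For $\tau$ positive, or interior to the cone, the resulting merit functions have Lipschitz gradients.

Our main result is that these new functions nevertheless fail on monotone problems. On any symmetric cone, a complementarity function of the above form has a differentiable squared norm without spurious stationary points for monotone problems if and only if it is $\phi_\tau$, with one parameter in $(0,4)$ for each irreducible factor, up to rescaling by cone automorphisms. If it is not a rescaled $\phi_\tau$ with parameters in $[0,4)$, it produces a spurious stationary point for a strictly feasible linear conic program, and a spurious strict local minimizer for a strongly convex quartic program.

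**Keywords** Second-order cone · Symmetric cone · Complementarity · Merit function · Stationary point

## 1 Introduction

Let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $\mathcal K$ be a Cartesian product of second-order cones $\mathcal K^m:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}\mid\|x_2\|\le x_1\}$. The second-order cone complementarity problem asks for a vector $\zeta$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad\langle F(\zeta),G(\zeta)\rangle=0.\tag{1}$$
More generally, we allow $\mathcal K$ to be any symmetric cone. We call (1) *monotone* if $\nabla F(\zeta)$ and $-\nabla G(\zeta)$ are column monotone for every $\zeta$, that is,
$$\nabla F(\zeta)u-\nabla G(\zeta)v=0\quad\Longrightarrow\quad\langle u,v\rangle\ge0.\tag{2}$$

Two monotone special cases will be used. The optimality conditions for minimizing a smooth convex function $g$ over $\mathcal K$ correspond to
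$$F(\zeta)=\zeta,\qquad G(\zeta)=\nabla g(\zeta).\tag{3}$$
Those for minimizing $\langle\bar y,x\rangle$ over $(\bar x+\mathcal L)\cap\mathcal K$, where $\mathcal L$ is a subspace with orthogonal projector $\Pi$, correspond to
$$F(\zeta)=\bar x+\Pi\zeta,\qquad G(\zeta)=\bar y-(I-\Pi)\zeta.\tag{4}$$
This linear conic program is *strictly feasible* if both $\bar x+\mathcal L$ and $\bar y+\mathcal L^\perp$ meet $\operatorname{int}(\mathcal K)$. In that case (1) has a solution.

A pair $(x,y)$ is *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. A *C-function* is a map $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ whose zeros are exactly the complementary pairs. It turns (1) into the minimization of
$$f(\zeta):=\psi(F(\zeta),G(\zeta)),\qquad\text{where }\psi:=\tfrac12\|\phi\|^2.\tag{5}$$
A stationary point or local minimizer $\zeta$ of $f$ is *spurious* if $f(\zeta)>0$.

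Kanzow and Kleinmichel [11] introduced, for the nonnegative orthant, the C-functions
$$\phi_\tau(x,y):=\big[(x-y)^2+\tau(x\circ y)\big]^{1/2}-(x+y).\tag{6}$$
The value $\tau=2$ gives the Fischer–Burmeister function [5, 6], and $\tau=0$ gives a multiple of the natural residual. Extending work of Chen and Tseng [2] on $\tau=2$, Chen and Pan [1] proved two facts for second-order cones and $\tau\in(0,4)$: the merit function is continuously differentiable, and $f$ has no spurious stationary points when (1) is monotone. Pan and Chen [13] carried the class over to symmetric cones and showed that the gradient is Lipschitz.

Other merit functions have been obtained by adding a penalty term [3], by changing the exponent [14], or by applying Löwner operators [12]; see [7] for constructions in the scalar case. Each of these works proposes a family and verifies its properties. We know of no result in the opposite direction, saying that the properties determine the family. For interior-point methods, the classification of self-scaled barriers [10] is a result of that kind.

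In this paper we ask why (6) has only one parameter. We say that $\phi$ is *of square-root type* if
$$\phi(x,y)=q(x,y)^{1/2}-\ell(x,y),\tag{7}$$
where $q:\mathbb R^n\times\mathbb R^n\to\mathcal K$ is a polynomial map of degree at most two and $\ell$ is affine. No symmetry or invariance is assumed.

Some functions of this type are obtained from (6) at once. If $\mathcal K$ has $N$ irreducible factors, we take $\tau=(\tau_1,\dots,\tau_N)\in[0,4)^N$ and let $\phi_\tau$ use $\tau_k$ on the $k$-th factor. We call $\phi$ *standard* if
$$\phi(x,y)=\phi_\tau\big(Ax,\ \Lambda A^{-\mathrm T}y\big),\tag{8}$$
where $A$ is a linear automorphism of $\mathcal K$ and $\Lambda$ multiplies each factor by a positive number. Our results are as follows.

- On $\mathcal K^n$ with $n\ge3$ we describe all C-functions of square-root type (Proposition 3.1), and many are not standard. Those with $\ell=x+y$ depend on $1+\binom{n-1}{3}$ parameters (Proposition 3.2). In another family $\tau$ is replaced by a vector (Proposition 3.3).
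- Both families have merit functions with Lipschitz gradients when $\tau$ is positive, respectively interior to the cone (Proposition 4.2). So smoothness does not single out (6).
- The absence of spurious stationary points does. On every symmetric cone, each nonstandard C-function of square-root type produces spurious stationary points for problems of the forms (3) and (4) (Proposition 5.1). Hence the two properties proved in [1] characterize, among C-functions of square-root type, the standard ones with $\tau\in(0,4)^N$ (Proposition 5.2).

Throughout, $\operatorname{Aut}(\mathcal K)$ is the group of invertible linear maps taking $\mathcal K$ onto itself, $\operatorname{bd}(\mathcal K)$ is the boundary of $\mathcal K$, and $\nabla F$ is the transposed Jacobian. The derivative of a map $R$ at $x$ in the direction $\xi$ is written $R'(x)[\xi]$.

## 2 Preliminaries

We regard $\mathcal K$ as the cone of squares of a Euclidean Jordan algebra $\mathbb V=(\mathbb R^n,\circ)$ with unit $e$ and rank $r$, in which the operators $L_xy:=x\circ y$ are symmetric. The algebra is an orthogonal sum of simple ideals $\mathbb V_1,\dots,\mathbb V_N$, one for each irreducible factor. (The cone $\mathcal K^2\cong\mathbb R^2_+$ counts as two factors.) Since $\mathcal K$ is self-dual, $\operatorname{Aut}(\mathcal K)$ is closed under transposition. The following facts can be found in [4, Chaps. III–IV] and [8].

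**Property 2.1**

(a) Every $x$ can be written as $\sum_{i=1}^r\lambda_ic_i$, where $c_1,\dots,c_r$ is a Jordan frame of primitive idempotents, and $x\in\mathcal K$ if and only if all $\lambda_i\ge0$. The square root is continuous on $\mathcal K$ and $C^\infty$ on $\operatorname{int}(\mathcal K)$.

(b) The frame gives an orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$ with $\mathbb V_{ii}=\mathbb Rc_i$, and $L_x$ acts on $\mathbb V_{ij}$ as the scalar $(\lambda_i+\lambda_j)/2$. In particular $L_x^2\preceq L_{x^2}$.

(c) For $i<j$, we have $\mathbb V_{ij}\ne\{0\}$ if and only if $c_i$ and $c_j$ lie in the same simple ideal. Each nonzero element of $\mathbb V_{ij}$ has a positive multiple $w$ with $w^2=c_i+c_j$, and then $c^\pm:=\frac12(c_i+c_j\pm w)$ are primitive idempotents.

(d) The operator $P(u):=2L_u^2-L_{u^2}$ maps $\mathcal K$ into $\mathcal K$. It belongs to $\operatorname{Aut}(\mathcal K)$ if $u\in\operatorname{int}(\mathcal K)$.

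(e) A pair $(x,y)$ is complementary if and only if $x+y\in\mathcal K$ and $x\circ y=0$. If $c$ is a primitive idempotent and $(e-c,y)$ is complementary, then $y\in\mathbb R_+c$.

(f) If $z\in\mathcal K$ and $z^2-w^2\in\mathcal K$, then $z-w\in\mathcal K$.

By (e), $\phi_\tau$ is a C-function for every $\tau\in[0,4)^N$.

For a single cone $\mathcal K^n$ we have $x\circ y=(\langle x,y\rangle,\ x_1y_2+y_1x_2)$. Put $J:=\operatorname{diag}(1,-I)$ and $[x,y]:=\langle x,Jy\rangle$. The complementary pairs are $(x,0)$ and $(0,y)$ with $x,y\in\mathcal K^n$, and $(c,tJc)$ with $c\in\operatorname{bd}(\mathcal K^n)$ and $t>0$. The Jordan triple product is
$$\{x,\theta,y\}:=\langle\theta,x\rangle y+\langle\theta,y\rangle x-[x,y]J\theta.$$
It is symmetric in $x$ and $y$, and it satisfies
$$\{x,e,y\}=x\circ y,\qquad\{x,\theta,x\}=P(x)\theta,\qquad[x,\{x,\theta,y\}]=[x,x]\langle\theta,y\rangle.\tag{9}$$
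A vector $v$ lies in $\mathcal K^n$ if and only if $[c,v]\ge0$ for all $c=(1,\xi)$ with $\|\xi\|=1$. For such $c$,
$$[c,v^2]=[c,v]^2+\|v^\perp\|^2,\qquad\text{where }v^\perp:=v_2-(\xi^{\mathrm T}v_2)\xi.\tag{10}$$

## 3 Complementarity functions of square-root type

We begin with a normal form that holds on every symmetric cone.

**Lemma 3.1** *Let $\phi$ be a C-function of square-root type. There are unique $A,B\in\operatorname{Aut}(\mathcal K)$ and a unique bilinear map $\beta:\mathbb V\times\mathbb V\to\mathbb V$ such that, with $X:=Ax$ and $Y:=By$,*
$$\ell=X+Y,\qquad q=(X+Y)^2-2\beta(X,Y).\tag{11}$$
*Moreover, $\beta(X,\cdot)$ is injective for $X\in\operatorname{int}(\mathcal K)$, and $\beta(\cdot,Y)$ is injective for $Y\in\operatorname{int}(\mathcal K)$.*

*Proof* We have $\phi=0$ if and only if $\ell\in\mathcal K$ and $q=\ell^2$. So the polynomial $\ell^2-q$ vanishes on $\mathcal K\times\{0\}$ and $\{0\}\times\mathcal K$, and hence on $\mathbb V\times\{0\}$ and $\{0\}\times\mathbb V$. Its degree is at most two, so it is bilinear in $(x,y)$.

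Write $\ell=\ell_0+Ax+By$. Setting $y=0$ gives $\mathcal K=\{x\mid\ell_0+Ax\in\mathcal K\}$. Since $\mathcal K$ contains no line, $A$ is invertible, and $\mathcal K=\ell_0+A\mathcal K$. Comparing the vertices of these two cones gives $\ell_0=0$, so $A\in\operatorname{Aut}(\mathcal K)$. Likewise $B\in\operatorname{Aut}(\mathcal K)$, and (11) follows.

For $x\in-\mathcal K$ we have $\phi(x,0)=-2Ax$ and $\phi(0,x)=-2Bx$. Thus $\phi$ determines $\ell$, and therefore also $q=(\phi+\ell)^2$.

Finally, let $X\in\operatorname{int}(\mathcal K)$ and $\beta(X,Y)=0$. Then $\phi(x,ty)=0$ for small $t>0$, so $(x,ty)$ is complementary. As $x$ is an interior point, $y=0$. The other statement is symmetric. □

In the rest of this section $\mathcal K=\mathcal K^n$ with $n\ge3$. For an alternating trilinear form $\Omega$ on $\mathbb R^n$, define $X\times_\Omega Y$ by $[c,X\times_\Omega Y]=\Omega(X,Y,c)$ for all $c$.

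**Proposition 3.1** *The C-functions of square-root type for $\mathcal K^n$, $n\ge3$, are exactly the functions given by* (7) *and* (11) *with $A,B\in\operatorname{Aut}(\mathcal K^n)$ and*
$$\beta(X,Y)=\{X,\theta,Y\}+X\times_\Omega Y,\tag{12}$$
*where $\theta\in\operatorname{int}(\mathcal K^n)$, $\Omega$ is an alternating trilinear form, and*

(i) *$(X+Y)^2-2\beta(X,Y)\in\mathcal K^n$ for all $X,Y$;*

(ii) *$\beta(Ac,BJc)=0$ for all $c\in\operatorname{bd}(\mathcal K^n)$.*

*Proof* "⇒". Conditions (i) and (ii) are immediate from Lemma 3.1. Let $c=(1,\xi)$ with $\|\xi\|=1$. Taking $X=tc$ in (i) and using (10) gives
$$[c,Y^2]-2t[c,\beta(c,Y)]\ge0\qquad\text{for all }t\in\mathbb R.$$
Hence $[c,\beta(c,Y)]=0$, and in the same way $[c,\beta(X,c)]=0$.

A quadratic form vanishing on $\operatorname{bd}(\mathcal K^n)$ is a multiple of $[c,c]$. So there are vectors $\theta,\theta'$ such that, for all $c,X,Y\in\mathbb R^n$,
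$$[c,\beta(c,Y)]=[c,c]\langle\theta,Y\rangle,\qquad[c,\beta(X,c)]=[c,c]\langle\theta',X\rangle.\tag{13}$$
The choice $X=Y=c$ shows that $\theta'=\theta$. By (9), the trilinear form $\Omega(X,Y,c):=[c,\beta(X,Y)-\{X,\theta,Y\}]$ vanishes when $c=X$ and when $c=Y$. It is therefore alternating, which proves (12).

Condition (i) at $(e,-e)$ gives $\theta\in\mathcal K^n$. Suppose that $\theta\in\operatorname{bd}(\mathcal K^n)$. Then $\beta(X,X)=0$ for some $X\ne0$: take $X=J\theta$ if $\theta\ne0$, and $X=e$ otherwise. So $\phi$ vanishes when $Y=-X$. This forces $\pm X\in\mathcal K^n$, a contradiction.

"⇐". By (i), $\phi$ is well defined, and $\phi=0$ if and only if
$$X+Y\in\mathcal K^n,\qquad\beta(X,Y)=0.\tag{14}$$
By (ii), all complementary pairs satisfy (14). Conversely, assume (14). If $X=0$ or $Y=0$, then $(x,y)$ is complementary, so let $X,Y\ne0$. The identities (13) hold with $\theta'=\theta$ and give
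$$[X,X]\langle\theta,Y\rangle=[Y,Y]\langle\theta,X\rangle=0.$$

Suppose that $\langle\theta,Y\rangle=0$. Then $[Y,Y]<0$, and so $\langle\theta,X\rangle=0$. As $X+Y\in\mathcal K^n$ is orthogonal to $\theta$, we get $Y=-X$. But then $\beta(X,Y)=[X,X]J\theta\ne0$. Hence $\langle\theta,Y\rangle\ne0$, and similarly $\langle\theta,X\rangle\ne0$. It follows that $[X,X]=[Y,Y]=0$.

The vectors $X,Y$ are not parallel, because $\beta(X,X)=2\langle\theta,X\rangle X\ne0$. So $[X,Y]\ne0$, and $2[X,Y]=[X+Y,X+Y]\ge0$ gives $[X,Y]>0$. Together with $X+Y\in\mathcal K^n$, this shows that $X,Y\in\operatorname{bd}(\mathcal K^n)$.

Now $Y':=BJx$ is a nonzero boundary vector, and $\beta(X,Y')=0$ by (ii). The pair $(X,Y+Y')$ also satisfies (14), so $Y+Y'\in\operatorname{bd}(\mathcal K^n)$ by what was just shown. Thus $Y$ is a positive multiple of $Y'$, and $y$ is a positive multiple of $Jx$. □

Conditions (i) and (ii) can be solved explicitly when the linear part is that of (6). For an alternating trilinear form $\Omega$ on $\mathbb R^{n-1}$, we identify $\Omega(u,v,\cdot)$ with a vector. We write $\|\Omega\|$ for the maximum of $\Omega$ over triples of unit vectors, which is the comass of [9].

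**Proposition 3.2** *The C-functions of square-root type for $\mathcal K^n$, $n\ge3$, with $\ell=x+y$ are exactly*
$$\phi_{\tau,\Omega}(x,y):=\big[(x-y)^2+\tau(x\circ y)+2\big(0,\Omega(x_2,y_2,\cdot)\big)\big]^{1/2}-(x+y),$$
*where $\tau\in[0,4)$ and $\Omega$ is an alternating trilinear form on $\mathbb R^{n-1}$ with $\|\Omega\|\le\frac12\sqrt{\tau(4-\tau)}$. Such a function is standard if and only if $\Omega=0$.*

*Proof* Apply Proposition 3.1 with $A=B=I$. For $c=(1,\xi)$ with $\|\xi\|=1$,
$$\{c,\theta,Jc\}=(0,2\theta^\perp),\qquad\Omega(c,Jc,\cdot)=-2\,\Omega(e,(0,\xi),\cdot).$$
The first expression is even in $\xi$ and the second is odd. So (ii) holds if and only if both vanish for all $\xi$. This means that $\theta=\theta_1e$ and that $\Omega$ is a form on $\mathbb R^{n-1}$. With $\tau:=4-2\theta_1<4$, the function then has the stated form.

Put $\kappa:=\tau/4$, $s:=x+y$ and $d:=x-y$. By (10),
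$$[c,q]=\kappa[c,s]^2+(1-\kappa)[c,d]^2+\kappa\|s^\perp\|^2+(1-\kappa)\|d^\perp\|^2+\Omega(s^\perp,d^\perp,\xi).\tag{15}$$
For fixed $\xi$, the quantities $[c,s]$, $[c,d]$, $s^\perp$, $d^\perp$ vary independently. Hence (i) holds if and only if $0\le\kappa\le1$ and $\|\Omega\|\le2\sqrt{\kappa(1-\kappa)}$.

The last assertion follows from the uniqueness in Lemma 3.1, because a standard function has a symmetric $\beta$. □

The forms $\Omega$ make up a space of dimension $\binom{n-1}3$, which is trivial for $n=3$. The next family contains nonstandard functions for every $n\ge3$.

**Proposition 3.3** *Let $\sigma\in\mathcal K^n$ satisfy $\theta:=2e-\sigma/2\in\operatorname{int}(\mathcal K^n)$, and let $B:=P(J\theta)/[\theta,\theta]$. Then*
$$\phi^\sigma(x,y):=\big[(x-By)^2+\{x,\sigma,By\}\big]^{1/2}-(x+By)$$
*is a C-function. It equals $\phi_\tau$ if $\sigma=\tau e$, and it is not standard if $\sigma\notin\mathbb Re$.*

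*Proof* Here $A=I$ and $\beta(X,Y)=\{X,\theta,Y\}$. By (9),
$$q=\tfrac14P(X+Y)\sigma+\tfrac14P(X-Y)(4e-\sigma),\tag{16}$$
so (i) follows from Property 2.1(d). For $c\in\operatorname{bd}(\mathcal K^n)$ we have
$$[\theta,\theta]BJc=2\langle\theta,c\rangle J\theta-[\theta,\theta]c,\qquad\{c,\theta,J\theta\}=[\theta,\theta]c,\qquad\{c,\theta,c\}=2\langle\theta,c\rangle c,$$
and (ii) follows. If $\sigma=\tau e$, then $B=I$. Finally, $\beta(e,e)=\theta$, whereas $\beta(e,e)\in\mathbb Re$ for a standard function. □

## 4 Smoothness of the function $\psi$

We return to an arbitrary symmetric cone. The following lemma, proved in the Appendix, plays the part of [1, Lemma 3.3].

**Lemma 4.1** *Let $z\in\operatorname{int}(\mathcal K)$, $m\in\mathbb V$ and $\alpha\ge0$. If $|\langle c,m\rangle|\le\alpha\langle c,z^2\rangle^{1/2}$ for every primitive idempotent $c$, then $\|L_z^{-1}m\|\le3r\alpha$.*

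We combine it with a regularization of the square root, a device used for the Fischer–Burmeister function in [15].

**Proposition 4.1** *Let $\phi$ be a C-function of square-root type. Suppose that there is a constant $C$ such that*
$$\langle c,\ell(x,y)\rangle^2\le C\langle c,q(x,y)\rangle\tag{17}$$
*for all $x,y$ and all primitive idempotents $c$. Then $\psi$ is differentiable and $\nabla\psi$ is globally Lipschitz.*

*Proof* Write $p=(x,y)$. By Lemma 3.1, $\ell$ is linear and $q(p)=\hat q(p,p)$ for a symmetric bilinear map $\hat q$. For $\varepsilon>0$ put $z:=(q+\varepsilon e)^{1/2}$ and $\psi_\varepsilon:=\frac12\|z-\ell\|^2$. Let primes denote derivatives at $p$ in a direction $h$. Differentiating $z^2=q+\varepsilon e$ twice gives
$$z'=L_z^{-1}\hat q(p,h),\qquad z''=L_z^{-1}\big(q(h)-(z')^2\big).$$
Therefore
$$\psi_\varepsilon''=\|z'-\ell(h)\|^2+\big\langle e-L_z^{-1}\ell(p),\ q(h)-(z')^2\big\rangle.$$

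For each primitive idempotent $c$, the quadratic form $\langle c,q(\cdot)\rangle$ is nonnegative. The Cauchy–Schwarz inequality gives
$$|\langle c,\hat q(p,h)\rangle|\le\langle c,q(h)\rangle^{1/2}\langle c,z^2\rangle^{1/2},$$
so $\|z'\|=O(\|h\|)$ by Lemma 4.1. The same lemma and (17) give $\|L_z^{-1}\ell(p)\|=O(1)$. The constants do not depend on $p$ or $\varepsilon$.

Hence the gradients $\nabla\psi_\varepsilon$ have a common Lipschitz constant. Since $\psi_\varepsilon\to\psi$ locally uniformly, the Arzelà–Ascoli theorem gives the conclusion. □

Part (a) of the next result is known [1, 13].

**Proposition 4.2** *The function $\psi$ has a globally Lipschitz gradient if*

(a) *$\phi$ is standard with $\tau\in(0,4)^N$; or*

(b) *$\phi=\phi_{\tau,\Omega}$ is as in Proposition* 3.2, *with $\tau>0$; or*

(c) *$\phi=\phi^\sigma$ is as in Proposition* 3.3, *with $\sigma\in\operatorname{int}(\mathcal K^n)$.*

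*Proof* In case (b), (15) gives $[c,q]\ge\kappa[c,\ell]^2$. This is (17), since the primitive idempotents are the vectors $\frac12Jc$.

In cases (a) and (c) we have $q-\delta\ell^2\in\mathcal K$ for some $\delta>0$. For (a) this follows from $q=\frac\tau4(X+Y)^2+\frac{4-\tau}4(X-Y)^2$ on each factor, and for (c) it follows from (16). For an idempotent $c$, Property 2.1(b) gives
$$\langle c,\ell\rangle^2=\langle c,L_\ell c\rangle^2\le\|c\|^2\langle c,L_{\ell^2}c\rangle=\|c\|^2\langle c,\ell^2\rangle.$$
So (17) holds again. □

## 5 Unconstrained stationary points

In this section $\mathcal K$ is any symmetric cone and $\phi$ is a C-function of square-root type. The results of [1, 2] on stationary points rest on the inequality $\langle\nabla_x\psi,\nabla_y\psi\rangle\ge0$. For second-order cones the following statement is essentially [1, Lemma 4.1]. A proof for all symmetric cones is given in the Appendix for completeness.

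**Lemma 5.1** *If $\phi$ is standard with $\tau\in(0,4)^N$, then $\langle\nabla_x\psi,\nabla_y\psi\rangle>0$ wherever $\phi\ne0$.*

We will show that nonstandard functions violate this inequality arbitrarily close to the complementary pairs. Near $\operatorname{int}(\mathcal K)\times\{0\}$ we have $q\in\operatorname{int}(\mathcal K)$, so $\phi$ is $C^\infty$ there. Squaring $\phi+X+Y$ and using (11) gives
$$\phi^2+2(X+Y)\circ\phi=-2\beta(X,Y).$$
Hence $\phi=-L_X^{-1}\beta(X,Y)+O(\|y\|^2)$, and
$$\psi(x,y)=\tfrac12\langle y,H(x)y\rangle+O(\|y\|^3),\tag{18}$$
where the symmetric matrix $H(x)$ is defined by
$$\langle y,H(x)y\rangle=\big\|L_X^{-1}\beta(X,Y)\big\|^2.\tag{19}$$
By Lemma 3.1, $H(x)$ is positive definite, and clearly $H(tx)=H(x)$ for $t>0$. Interchanging the roles of $x$ and $y$ defines a second matrix $\widetilde H(y)$ for $y\in\operatorname{int}(\mathcal K)$.

**Lemma 5.2** *Suppose that $H$ is not constant on $\operatorname{int}(\mathcal K)$, and let $R:=H^{-1}$. Then there are $\bar x\in\operatorname{int}(\mathcal K)$ and a nonzero cubic form $\gamma$ such that, at the point $(\bar x,\varepsilon R(\bar x)\xi)$,*
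$$\nabla_y\psi=\varepsilon\xi+O(\varepsilon^2),\qquad\langle\nabla_x\psi,\nabla_y\psi\rangle=\varepsilon^3\gamma(\xi)+O(\varepsilon^4)\tag{20}$$
*as $\varepsilon\to0$, uniformly for $\xi$ in bounded sets.*

*Proof* Fix $x\in\operatorname{int}(\mathcal K)$. Since $\psi$ is $C^\infty$ near $(x,0)$, the Taylor expansion (18) may be differentiated:
$$\nabla_y\psi=H(x)y+O(\|y\|^2),\qquad\langle\nabla_x\psi,h\rangle=\tfrac12\langle y,H'(x)[h]y\rangle+O(\|y\|^3\|h\|).$$
Substituting $y=\varepsilon R(x)\xi$ and using $R'=-RH'R$ gives (20) at $x$, with
$$\gamma(\xi)=-\tfrac12\langle\xi,R'(x)[\xi]\xi\rangle.$$

Suppose that this form is zero for every $x\in\operatorname{int}(\mathcal K)$. Then, for $x,\xi\in\operatorname{int}(\mathcal K)$, the function $t\mapsto\langle\xi,R(x+t\xi)\xi\rangle$ is constant on $[0,\infty)$. By homogeneity, $R(x+t\xi)=R(\xi+x/t)\to R(\xi)$ as $t\to\infty$. Hence
$$\langle\xi,R(x)\xi\rangle=\langle\xi,R(\xi)\xi\rangle\qquad\text{for all }x,\xi\in\operatorname{int}(\mathcal K).$$
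The right-hand side does not depend on $x$, and a quadratic form is determined by its values on an open set. So $R$ is constant, a contradiction. □

The equation $\langle\xi,R'(x)[\xi]\xi\rangle=0$ says that $R$ is a Killing tensor of Euclidean space. Such tensors are known to be polynomial [16], which explains why homogeneity of degree zero leaves only constants.

**Lemma 5.3** *If both $H$ and $\widetilde H$ are constant, then $\phi$ is standard.*

*Proof* Step 1: factorization of $\beta$. Fix $Y$ and a Jordan frame, and let $X=\sum_it_ic_i$. Denote by $\beta_{ij}(t)$ the component of $\beta(X,Y)$ in $\mathbb V_{ij}$. It is linear in $t\in\mathbb R^r$. By (19) and Property 2.1(b), the rational function
$$\sum_{i\le j}\frac{4\|\beta_{ij}(t)\|^2}{(t_i+t_j)^2}$$
is constant on the positive orthant, and hence wherever it is defined. Its terms are nonnegative, so each of them is bounded. Thus the linear map $\beta_{ij}$ vanishes on the hyperplane $t_i+t_j=0$, which gives
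$$\beta_{ij}(t)=\tfrac12(t_i+t_j)\,\beta_{ij}(1,\dots,1).$$
Since the frame was arbitrary, $\beta(X,Y)=X\circ\beta(e,Y)$ for all $X,Y$. The same argument applied to $\widetilde H$ gives $\beta(X,Y)=Y\circ\beta(X,e)$. With $\theta:=\beta(e,e)$, these two identities yield
$$\beta(X,Y)=X\circ(\theta\circ Y)=(X\circ\theta)\circ Y.\tag{21}$$

Step 2: $\theta$ is scalar on each ideal. Write $\theta=\sum_i\lambda_ic_i$, and take $X=c_i$ and $0\ne Y\in\mathbb V_{ij}$ with $i\ne j$. Then (21) gives $(\lambda_i+\lambda_j)/4=\lambda_i/2$, so $\lambda_i=\lambda_j$. By Property 2.1(c), the component of $\theta$ in each $\mathbb V_k$ is a multiple of the unit of $\mathbb V_k$. Write this multiple as $(4-\tau_k)/2$.

Evaluating $q$ at $X=Y=e$ gives $4e-2\theta\in\mathcal K$, so $\tau_k\ge0$. Evaluating it at $X=-Y=e$ gives $\theta\in\mathcal K$, and the injectivity of $\beta(e,\cdot)$ then gives $\tau_k<4$. Thus $\phi(x,y)=\phi_\tau(Ax,By)$ with $\tau\in[0,4)^N$.

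Step 3: the relation between $A$ and $B$. Let $T:=A^{-\mathrm T}B^{-1}\in\operatorname{Aut}(\mathcal K)$. If $(X,Y)$ is complementary, then $\phi(A^{-1}X,B^{-1}Y)=0$, and so $\langle X,TY\rangle=0$. Take $(X,Y)=(e-c,c)$ for a primitive idempotent $c$. By Property 2.1(e), $Tc=\mu(c)c$ with $\mu(c)>0$.

Now apply $T$ to the identity $c_i+c_j=c^++c^-$ from Property 2.1(c), and compare Peirce components. This gives $\mu(c_i)=\mu(c_j)=\mu(c^+)=\mu(c^-)$. As $w=c^+-c^-$, the map $T$ acts on $\mathbb V_{ij}$ by the same scalar. Hence $T$ is a positive scalar on each $\mathbb V_k$, and (8) holds with $\Lambda=T^{-1}$. □

We can now prove the main result.

**Proposition 5.1** *Let $\phi$ be a nonstandard C-function of square-root type for a symmetric cone $\mathcal K$. Then there exist*

(a) *a strongly convex quadratic $g$ for which $f$, formed from* (3), *has a spurious stationary point;*

(b) *a strongly convex polynomial $g$ of degree four for which $f$, formed from* (3), *has a spurious strict local minimizer with positive definite Hessian;*

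(c) *a strictly feasible linear conic program for which $f$, formed from* (4), *has a spurious stationary point.*

*In each case $f$ is $C^\infty$ near the point in question.*

*Proof* By Lemma 5.3, $H$ or $\widetilde H$ is not constant. We may assume that it is $H$. Indeed, (a) and (b) will use only a point at which $\langle\nabla_x\psi,\nabla_y\psi\rangle<0$, and (c) is symmetric under interchanging $(\bar x,\mathcal L)$ and $(\bar y,\mathcal L^\perp)$. Let $\bar x$ and $\gamma$ be as in Lemma 5.2.

(a) Since $\gamma$ is odd and nonzero, it takes negative values. By (20), there is a small $\bar y\ne0$ such that
$$a:=\nabla_x\psi(\bar x,\bar y)\quad\text{and}\quad b:=\nabla_y\psi(\bar x,\bar y)\quad\text{satisfy}\quad\langle a,b\rangle<0.$$
We have $\psi(\bar x,\bar y)>0$, because $\bar x$ is an interior point and $\bar y\ne0$. The matrix
$$M:=I-\frac{bb^{\mathrm T}}{\|b\|^2}-\frac{aa^{\mathrm T}}{\langle a,b\rangle}$$
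is symmetric positive definite, and $Mb=-a$. With $h:=\zeta-\bar x$, let
$$g_0(\zeta):=\langle\bar y,h\rangle+\tfrac12\langle h,Mh\rangle.$$
The corresponding function $f_0$ in (5) satisfies $f_0(\bar x)>0$ and $\nabla f_0(\bar x)=a+Mb=0$.

(b) For $\mu,\nu>0$ let
$$g(\zeta):=g_0(\zeta)+\mu\langle b,h\rangle\|h\|^2+\nu\|h\|^4.$$
Then $\nabla g=\nabla g_0+\mu(\|h\|^2b+2\langle b,h\rangle h)+O(\|h\|^3)$, and so
$$f(\zeta)=f_0(\zeta)+\mu\big(\|b\|^2\|h\|^2+2\langle b,h\rangle^2\big)+O(\|h\|^3).$$
Thus $\nabla f(\bar x)=0$, and $\nabla^2f(\bar x)$ is positive definite once $\mu$ is large enough, whatever the value of $\nu$. Moreover,
$$\nabla^2g\succeq M+\big(4\nu\|h\|^2-6\mu\|b\|\|h\|\big)I\succeq M-\frac{9\mu^2\|b\|^2}{4\nu}I.$$
So $g$ is strongly convex for large $\nu$.

(c) As $H$ is homogeneous of degree zero and not constant, $\mathcal K$ is not a ray. So the open set $\mathbb V\setminus(\mathcal K\cup-\mathcal K)$ is nonempty, and it contains a point $\xi_0$ with $\gamma(\xi_0)\ne0$. Let $\Gamma$ be the path consisting of the segments from $\xi_0$ to $e$ and from $e$ to $-\xi_0$. It is compact and does not meet $-\mathcal K$.

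For $\xi\in\Gamma$, put $\bar y:=\varepsilon R(\bar x)\xi$, and let $a,b$ be the partial gradients of $\psi$ at $(\bar x,\bar y)$. Fix a sufficiently small $\varepsilon>0$. By (20), we have $b\notin-\mathcal K$ and $\langle b,\bar y\rangle>0$ for all $\xi\in\Gamma$. Also, $\langle a,b\rangle$ has opposite signs at the two ends of $\Gamma$. Hence $\langle a,b\rangle=0$ for some $\xi\in\Gamma$.

For this $\xi$, take $\mathcal L:=\mathbb Rb$ in (4). Then
$$f(0)=\psi(\bar x,\bar y)>0,\qquad\nabla f(0)=\Pi a-(I-\Pi)b=0.$$
It remains to check strict feasibility. The set $\bar x+\mathcal L$ contains the interior point $\bar x$. Since $b\notin-\mathcal K$, some $y\in\operatorname{int}(\mathcal K)$ has $\langle b,y\rangle>0$. A positive multiple of $y$ then satisfies $\langle b,y\rangle=\langle b,\bar y\rangle$, that is, it lies in $\bar y+\mathcal L^\perp$. □

**Proposition 5.2** *For a C-function $\phi$ of square-root type on a symmetric cone, the following statements are equivalent.*

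(a) *$\phi$ is standard with $\tau\in(0,4)^N$.*

(b) *$\psi$ is differentiable, and $f$ has no spurious stationary point for any monotone problem* (1).

(c) *$\psi$ is differentiable, and $f$ has no spurious stationary point for any strictly feasible linear conic program* (4).

(d) *$\psi$ is differentiable, and $f$ has no spurious stationary point for any problem* (3) *with $g$ a strongly convex quadratic.*

(e) *$\psi$ is differentiable, and $f$ has no spurious strict local minimizer for any problem* (3) *with $g$ a strongly convex polynomial of degree four.*

*Proof* Assume (a). Then $\psi$ is differentiable by Proposition 4.2. At a stationary point, $\nabla F\,\nabla_x\psi+\nabla G\,\nabla_y\psi=0$, so (2) gives $\langle\nabla_x\psi,\nabla_y\psi\rangle\le0$. By Lemma 5.1, $\phi=0$ there. This proves (b), and (b) contains (c), (d) and (e).

By Proposition 5.1, each of (c), (d) and (e) forces $\phi$ to be standard. Suppose that some $\tau_k=0$, and let $e_k$ be the unit of $\mathbb V_k$. Along the line $X=(1+t)e_k$, $Y=(1-t)e_k$ we have $\psi=2(1-|t|)^2\|e_k\|^2$, which is not differentiable at $t=0$. Hence (a) holds. □

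**Remark 5.1** The failure in Proposition 5.1 cannot be repaired by measuring $\phi$ in another Euclidean norm. More generally, let $\psi=\Theta\circ\phi$, where $\Theta\ge0$ is $C^\infty$ near $0$, $\Theta(0)=0$ and $\nabla^2\Theta(0)$ is positive definite. The only change is that the norm in (19) is replaced by the one defined by $\nabla^2\Theta(0)$. The rational function in Step 1 of Lemma 5.3 is again constant, so $L_X^{-1}\beta(X,Y)$ is again bounded in $t$. The rest of the argument is unchanged.

## 6 An example

Take $\mathcal K=\mathcal K^4$, and add a multiple of the cross product of $\mathbb R^3$ under the square root of the Fischer–Burmeister function:
$$\phi(x,y)=\big[x^2+y^2+2\omega\,(0,\ x_2\times y_2)\big]^{1/2}-(x+y),\qquad|\omega|\le1.$$
This is $\phi_{2,\Omega}$ with $\Omega=\omega\det$. By Propositions 3.2 and 4.2, it is a C-function whose merit function has a globally Lipschitz gradient.

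Since $x_2\times y_2$ is orthogonal to $x_2$ and $y_2$, the expansion (18) reads
$$\psi(x,y)=\tfrac12\|y\|^2+\frac{\omega^2\|x_2\times y_2\|^2}{2x_1^2}+O(\|y\|^3).$$
At $x=(2,1,0,0)$ and $y=\varepsilon(1,0,1,0)$ we obtain
$$\nabla_x\psi=\frac{\omega^2\varepsilon^2}{8}(-1,2,0,0)+O(\varepsilon^3),\qquad\nabla_y\psi=\varepsilon\Big(1,0,1+\frac{\omega^2}4,0\Big)+O(\varepsilon^2).$$
Hence $\langle\nabla_x\psi,\nabla_y\psi\rangle=-\omega^2\varepsilon^3/8+O(\varepsilon^4)$. For every $\omega\ne0$, however small, this is negative for small $\varepsilon>0$. The matrix $M$ in the proof of Proposition 5.1 then gives a strongly convex quadratic program with a spurious stationary point.

## 7 Conclusions

Second-order cones of dimension at least three admit many C-functions of square-root type besides the class (6), including families with smooth merit functions. On every symmetric cone, however, only the rescaled members of (6) with parameters in $(0,4)$ combine a differentiable merit function with the absence of spurious stationary points for monotone problems. Within the form (7), the only design choices left are therefore one parameter per factor and the scaling of the cone.

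Two questions remain open. We have not solved the conditions of Proposition 3.1 explicitly for arbitrary $A$ and $B$. We also do not know whether the objective in Proposition 5.1(b) can always be taken to be quadratic.

## Appendix: Proofs of Lemmas 4.1 and 5.1

*Proof of Lemma 4.1* Write $z=\sum_i\lambda_ic_i$, and let $m_{ij}$ be the Peirce components of $m$. The hypothesis for $c=c_i$ gives $\|m_{ii}\|\le\alpha\lambda_i$.

Let $i<j$ and $m_{ij}\ne0$, and choose $w$ and $c^\pm$ for $m_{ij}$ as in Property 2.1(c). Then $\|w\|^2=\langle w^2,e\rangle=\|c_i\|^2+\|c_j\|^2$, and
$$\langle c^\pm,z^2\rangle=\tfrac12\big(\lambda_i^2\|c_i\|^2+\lambda_j^2\|c_j\|^2\big)\le\tfrac12(\lambda_i+\lambda_j)^2\|w\|^2.$$
Consequently,
$$\|m_{ij}\|\,\|w\|=\langle c^+-c^-,m\rangle\le\sqrt2\,\alpha(\lambda_i+\lambda_j)\|w\|.$$
By Property 2.1(b), each Peirce component of $L_z^{-1}m$ has norm at most $2\sqrt2\,\alpha$. There are at most $r^2$ components, and they are orthogonal. □

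*Proof of Lemma 5.1* Let $a,b$ be the partial gradients of $\frac12\|\phi_\tau\|^2$ at $(X,Y)$. By (8),
$$\langle\nabla_x\psi,\nabla_y\psi\rangle=\langle A^{\mathrm T}a,A^{-1}\Lambda b\rangle=\langle a,\Lambda b\rangle.$$
This is a positive combination of the contributions of the factors, and a factor on which $\phi_\tau$ vanishes contributes zero. So it suffices to treat $\phi=\phi_\tau$ on a single factor.

Put $\kappa:=\tau/4$, $s:=X+Y$, $d:=X-Y$ and $z:=(\kappa s^2+(1-\kappa)d^2)^{1/2}$. Assume first that $z\in\operatorname{int}(\mathcal K)$. With $u:=L_z^{-1}\phi$, differentiation gives
$$a=-v^+\circ u,\qquad b=-v^-\circ u,\qquad\text{where }v^\pm:=z-\big(\kappa s\pm(1-\kappa)d\big).$$
Direct expansion shows that
$$z^2-\big(\kappa s\pm(1-\kappa)d\big)^2=\kappa(1-\kappa)(s\mp d)^2,\qquad v^+\circ v^-=\kappa\phi^2.$$
The first identity and Property 2.1(f) give $v^\pm\in\mathcal K$. By Property 2.1(d) and (b),
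$$2\langle a,b\rangle=\langle P(u)v^+,v^-\rangle+\langle u^2,v^+\circ v^-\rangle\ge\kappa\langle u^2,\phi^2\rangle\ge\kappa\|\phi\circ u\|^2.$$

Let $\lambda_{\max}(z)$ be the largest spectral value of $z$. Then $\|e\|\,\|\phi\circ u\|\ge\langle\phi,u\rangle\ge\|\phi\|^2/\lambda_{\max}(z)$, and so
$$2\|e\|^2\lambda_{\max}(z)^2\langle a,b\rangle\ge\kappa\|\phi\|^4.$$
The points with $z\in\operatorname{int}(\mathcal K)$ are dense, because the product of the spectral values of $q$ is a nonzero polynomial. Both sides of the last inequality are continuous by Proposition 4.2. It therefore holds everywhere, which proves the lemma. □

## References

1. Chen, J.-S., Pan, S.: A one-parametric class of merit functions for the second-order cone complementarity problem. Comput. Optim. Appl. **45**, 581–606 (2010)
2. Chen, J.-S., Tseng, P.: An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math. Program. **104**, 293–327 (2005)
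3. Chi, X., Wan, Z., Hao, Z.: A two-parametric class of merit functions for the second-order cone complementarity problem. J. Appl. Math. **2013**, Article ID 571927 (2013)
4. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, Oxford (1994)
5. Fischer, A.: A special Newton-type optimization method. Optimization **24**, 269–284 (1992)
6. Fukushima, M., Luo, Z.-Q., Tseng, P.: Smoothing functions for second-order cone complementarity problems. SIAM J. Optim. **12**, 436–460 (2002)
7. Galántai, A.: Properties and construction of NCP functions. Comput. Optim. Appl. **52**, 805–824 (2012)
8. Gowda, M.S., Sznajder, R., Tao, J.: Some P-properties for linear transformations on Euclidean Jordan algebras. Linear Algebra Appl. **393**, 203–232 (2004)
9. Harvey, R., Lawson, H.B.: Calibrated geometries. Acta Math. **148**, 47–157 (1982)
10. Hauser, R.A., Güler, O.: Self-scaled barrier functions on symmetric cones and their classification. Found. Comput. Math. **2**, 121–143 (2002)
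11. Kanzow, C., Kleinmichel, H.: A new class of semismooth Newton-type methods for nonlinear complementarity problems. Comput. Optim. Appl. **11**, 227–251 (1998)
12. Kong, L., Tunçel, L., Xiu, N.: Monotonicity of Löwner operators and its applications to symmetric cone complementarity problems. Math. Program. **133**, 327–336 (2012)
13. Pan, S., Chen, J.-S.: A one-parametric class of merit functions for the symmetric cone complementarity problem. J. Math. Anal. Appl. **355**, 195–215 (2009)
14. Pan, S., Kum, S., Lim, Y., Chen, J.-S.: On the generalized Fischer–Burmeister merit function for the second-order cone complementarity problem. Math. Comp. **83**, 1143–1171 (2014)
15. Sim, C.-K., Sun, J., Ralph, D.: A note on the Lipschitz continuity of the gradient of the squared norm of the matrix-valued Fischer–Burmeister function. Math. Program. **107**, 547–553 (2006)
16. Thompson, G.: Killing tensors in spaces of constant curvature. J. Math. Phys. **27**, 2693–2699 (1986)
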